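\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cis}{\mathrm{cis}}
\newcommand{\Dclean}{\mathcal{D}_{\mathrm{clean}}}
\newcommand{\Dcorr}{\mathcal{D}_{\mathrm{corr}}}
\newcommand{\Dbdry}{\mathcal{D}_{\mathrm{bdry}}}
\newcommand{\Dbulk}{\mathcal{D}_{\mathrm{bulk}}}
\newcommand{\Dtail}{\mathcal{D}_{\mathrm{tail}}}
\newcommand{\atrim}{\alpha_{\mathrm{trim}}}
\newcommand{\vtail}{v_{\mathrm{tail}}}
\newcommand{\sv}{\widehat{\sigma}^{2}}

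\title{Sharp Separation Thresholds for Rank-Variance Scores\\ under Label Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-variance scores prune $N$ noisily labelled examples using their loss ranks under $K$ independent proxy models. Horv\'ath, Sintorn and Singh gave a sufficient condition for these scores to place all clean boundary examples above the bulk of the corrupted ones. Under the same assumptions, we find the exact variance threshold for this separation and an explicit constant $C$ such that $K>\log(2N/\delta)/C$ proxies achieve it with probability $1-\delta$. Matching lower bounds show that $C$ is optimal, and that in an explicit parameter range no function of the ranks improves on their variance. We also obtain an asymptotically attained bound on the contamination of the kept subset, and a bound on its expectation that does not involve $N$. The main tool is a comparison theorem: at every sample size, the sample variance of i.i.d.\ variables in $[0,1]$ is dominated in the convex order by that of Bernoulli variables with the same variance.
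\end{abstract}

\section{Introduction}

Pruning rules that keep high-loss examples tend to keep mislabelled ones. \citet{hss2026} avoid this by training $K$ small proxies and scoring each example by the variance of its normalized loss rank (DR-IS), or by the total rank variance (TRV), a folded mean rank. In their model, a typical corrupted example leaves the hardest $\tau$ fraction of the data with probability at most $\gamma$, and a clean boundary example has rank variance at least $v$. Their main theorem shows that DR-IS separates the two groups with probability $1-\delta$ if
\begin{equation}\label{eq:old}
\Bigl(1-\frac1K\Bigr)\Bigl(v-\frac{\tau^2}{4}-\gamma\Bigr)>2r_K,\qquad r_K=\sqrt{\frac{L}{2K}},\qquad L=\log\frac{2N}{\delta}.
\end{equation}
At the variances they measure, this calls for more than $10^5$ proxies even when $\tau=\gamma=0$. We determine how many proxies the assumptions really require.

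\paragraph{Why the known condition is loose.} The quantity $\tau^2/4+\gamma$ exceeds the largest variance a corrupted example can have, and the radius $r_K$ ignores the size of the variance being estimated. A variance-sensitive inequality \citep{maurer2009} improves the dependence on $v$, but does not give the right constant. For that, one must know which law of a given variance is most likely to produce a small sample variance. The empirical laws with small variance form a non-convex set, so the usual Chernoff argument for a half-space does not apply directly.

\paragraph{A Bernoulli comparison.} We show that the extremal law is Bernoulli. Any i.i.d.\ sample in $[0,1]$ with variance $p(1-p)$ can be randomized, without knowledge of its law, into the minority count of $K$ coins of bias $p$, in a way that preserves the sample variance in conditional expectation. Questions about rank variances then become questions about binomial tails.

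\paragraph{Results.} With $N=5\cdot10^4$ and $\delta=0.05$:
\begin{itemize}[leftmargin=*,topsep=1pt,itemsep=1pt]
\item \textbf{Fewer proxies.} In the two cases evaluated by \citet{hss2026}, the sufficient ensemble size falls from $465$ to $21$ and from $1.4\cdot10^5$ to $979$.
\item \textbf{A wider range.} For $\tau/2\le\gamma\le\frac12$, the threshold for $v$ is $\gamma(1-\gamma)$ and does not depend on $\tau$. Separation therefore holds for parameters at which \eqref{eq:old} fails for every $K$.
\end{itemize}

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,topsep=2pt,itemsep=1pt]
\item \textbf{Extremality of Bernoulli samples} (Theorem~\ref{thm:cx}): a convex-order comparison for the sample variance, with tail bounds whose exponents are exact.
\item \textbf{Sharp separation} (Theorem~\ref{thm:main}): guarantees for DR-IS and TRV that imply the earlier theorem for all parameter values (Proposition~\ref{prop:compare}).
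\item \textbf{Matching lower bounds} (Theorems~\ref{thm:lower} and~\ref{thm:minimax}): optimality of the threshold, the ensemble size and the contamination bound, and the minimax ensemble size over all rank-based rules.
\end{enumerate}

\paragraph{Scope.} The upper bounds hold for all $N$ and $K$. The lower bounds are asymptotic in $N$, and concern the worst distribution of rankings that the assumptions allow. We run no training experiments.

\section{Related Work}

\paragraph{Rank-based selection.} The scores, the assumptions and the Markov count of the corrupted tail are due to \citet{hss2026}. We strengthen their Theorem~3 and the accompanying TRV guarantee, and know of no intervening improvement. Exact and approximate top-$k$ recovery have been studied for pairwise comparisons \citep{shah2018}, where the score is a mean. Our minimax constant is a Chernoff information \citep{chernoff1952} between two least favourable laws, in the spirit of \citet{huber1965}.

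\paragraph{Concentration of the sample variance.} \citet{hoeffding1963} treats the sample variance as a U-statistic with $\lfloor K/2\rfloor$ independent blocks. \citet{bentkus2009} bound its tails by Hoeffding functions, and \citet{maurer2009} use a self-bounding argument that also covers non-identical laws. \citet{martinez2026} construct confidence intervals whose leading term adapts to the fourth moment. Their sharpness concerns a fixed law and confidence level. Our problem needs the worst law at a failure probability exponentially small in $K$.

\paragraph{Comparison inequalities and randomization.} That Bernoulli variables are extremal for \emph{sums} with a given \emph{mean} goes back to \citet{hoeffding1963}. To our knowledge the analogue for the variance is new. Randomizing bounded data into binary data underlies the exact tests of \citet{reiter2018}, and simulating one unknown coin from another is the subject of Bernoulli factories \citep{keane1994}. Our proof borrows the uniqueness of symmetric unbiased estimators \citep{halmos1946}, test functions with convex second derivative \citep{eaton1970,pinelis1994}, and the passage from moments to log-concave tails \citep{pinelis1998,bentkus2004}.

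\section{Bernoulli Samples Are Extremal}

Throughout, $K\ge2$. Let $\psi(x)=x(1-x)$ on $[0,\frac12]$ and $\psi(x)=\frac14$ on $[\frac12,1]$. For $t\in[0,\frac14]$ put $\psi^{-1}(t)=\frac12-\sqrt{\frac14-t}$. The binary relative entropy is $\kl(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$, with the usual conventions at $0$ and $1$.

\begin{theorem}[Bernoulli comparison for the sample variance]\label{thm:cx}
Let $X_1,\dots,X_K$ be i.i.d.\ in $[0,1]$ with variance $p(1-p)$, where $p\in[0,\frac12]$. Let $\sv=\frac1K\sum_k(X_k-\overline X)^2$ and $M\sim\mathrm{Bin}(K,p)$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item \textbf{Coupling.} There is a Markov kernel, depending only on $K$, that maps the sample to an integer $U$ distributed as $\min(M,K-M)$ and satisfying $\E[U(K-U)\mid X_1,\dots,X_K]=K^2\sv$.
\item \textbf{Convex order.} $\E\phi(\sv)\le\E\phi\bigl(\frac MK(1-\frac MK)\bigr)$ for every convex $\phi:[0,\frac14]\to\mathbb R$, with equality for Bernoulli samples.
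\item \textbf{Exponents.} For $0\le q\le p\le q'\le\frac12$,
\[
\Prob\bigl(\sv\le\psi(q)\bigr)\le2e^{-K\kl(q\|p)},\qquad \Prob\bigl(\sv\ge\psi(q')\bigr)\le e^{-K\kl(q'\|p)}.
\]
\item \textbf{Lower tail up to a constant.} For every integer $0\le k\le K/2$, $\Prob(\sv\le\psi(k/K))\le9\,\Prob(M\le k)$. For Bernoulli samples the left side is at least $\Prob(M\le k)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The matrix $\Pi(x)=\left(\begin{smallmatrix}x&1\\x(1-x)&1-x\end{smallmatrix}\right)$ has non-negative entries, and $\E\Pi(X_1)$ has eigenvalues $p$ and $1-p$. Traces of products of these matrices give non-negative unbiased estimators of the probabilities of $\min(M,K-M)$. After symmetrization, the estimators sum to one on every sample and form the kernel in (i). The other parts follow from the inequalities of Jensen and Markov (Appendix~\ref{app:cx}).
\end{proof}

Part (ii) identifies the worst case for every convex criterion and every $K$. Part (iv) determines the worst-case lower tail at each Bernoulli value of $\sv$ within an absolute factor. Combined with \eqref{eq:lip} below, part (iii) gives $\Prob(\widehat\sigma\le\sigma-u)\le2e^{-Ku^2}$ for $u\ge0$, where $\sigma^2=p(1-p)$. The corresponding exponent of \citet[Theorem~10]{maurer2009}, for the unbiased normalization, is $(K-1)u^2/2$. Bernoulli samples with $u=\sigma$ and small $p$ show that the coefficient $1$ of $Ku^2$ cannot be increased.

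\section{Rank Disagreement at the Threshold}

\subsection{Two scores and their ceilings}

Proxies $h_1,\dots,h_K$ are drawn i.i.d.\ from a law $\mathcal P$. Each proxy $h$ ranks the $N$ examples by loss, so that $(\rho_i(h))_{i\le N}$ is a permutation of $\{\frac1N,\dots,1\}$ with $1$ the hardest. With $\overline\rho_i=\frac1K\sum_k\rho_i(h_k)$, the DR-IS and TRV scores are
\[
\sv_i=\frac1K\sum_k\bigl(\rho_i(h_k)-\overline\rho_i\bigr)^2,\qquad \widehat b_i=\overline\rho_i(1-\overline\rho_i).
\]
We write $s_i$ for either one. The set $S_\alpha$ holds the $\alpha N$ highest scores, with ties broken arbitrarily. The following assumptions are those of \citet{hss2026}, whose $\tau_{\mathrm{bdry}}^2$ is our $v$.

\begin{assumption}[Contamination]\label{a:1}
The data are partitioned, before the proxies are drawn, into $\Dclean$ and $\Dcorr$, where $|\Dcorr|=\varepsilon N$ and $\varepsilon<\frac12$.
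\end{assumption}
\begin{assumption}[Bulk and tail]\label{a:2}
$\Dcorr$ is partitioned into $\Dbulk$ and $\Dtail$, where $|\Dtail|=\atrim\varepsilon N$. For some $\tau\in[0,1)$ and $\gamma\in[0,1]$, each $i\in\Dbulk$ has $\Prob(\rho_i(h)<1-\tau)\le\gamma$. The average of $\Var\rho_i(h)$ over $\Dtail$ is at most $\vtail$.
\end{assumption}
\begin{assumption}[Boundary]\label{a:3}
For some $v\in(0,\frac14]$ and some $\Dbdry\subseteq\Dclean$, $\Var\rho_j(h)\ge v$ on $\Dbdry$.
\end{assumption}

The value $\vtail=\frac14$ is always allowed. For TRV, our upper bounds need only $\mu_j(1-\mu_j)\ge v$ on $\Dbdry$, where $\mu_j=\E\rho_j(h)$. Assumption~\ref{a:3} implies this because $\rho_j^2\le\rho_j$. We call the event $\rho_i(h)<1-\tau$ an \emph{escape}. A score \emph{separates} if it puts every boundary example strictly above every bulk example. The contamination of the kept subset is $\cis=|S_\alpha\cap\Dcorr|/(\alpha N)$.

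For a law $P$ on $[0,1]$ with mean $\mu$, let $s(P)$ be its variance (DR-IS) or $\mu(1-\mu)$ (TRV). Thus $s_i$ is $s$ evaluated at the empirical law of the ranks of $i$. Define the \emph{ceiling} $\Phi$ to be $V$ for DR-IS and $B$ for TRV, where
\[
V(g)=\begin{cases}\tau^2/4+(1-\tau)g,&g\le\tau/2,\\ \psi(g),&g\ge\tau/2,\end{cases}
\qquad B(g)=\psi\bigl(\tau+(1-\tau)g\bigr).
\]
Both functions are continuous, and increase strictly until they reach $\frac14$.

\begin{proposition}[Exact ceilings]\label{prop:ceiling}
Let $g\in[0,1]$.
\begin{enumerate}[label=(\alph*),nosep,leftmargin=*]
\item \textbf{Bound.} If $P([0,1-\tau))\le g$, then $s(P)\le\Phi(g)$.
\item \textbf{Attainment.} If $\Phi(g)<\frac14$, there is a law $\nu_g$ on $\{1-\tau,1\}$ with $s\bigl(g\delta_0+(1-g)\nu_g\bigr)=\Phi(g)$, where $\delta_0$ is the point mass at $0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:ceiling}. Applied to the empirical law, part (a) bounds a score by a function of the observed number of escapes.

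\subsection{Separation and contamination}

From now on $p=\psi^{-1}(v)$. When $v>\Phi(\gamma)$, define
\begin{equation}\label{eq:C}
I(t)=\kl\bigl(\Phi^{-1}(t)\,\|\,\gamma\bigr),\qquad J(t)=\kl\bigl(\psi^{-1}(t)\,\|\,p\bigr),\qquad C=\sup_{\Phi(\gamma)<t<v}\min\{I(t),J(t)\}.
\end{equation}
Here $I$ is defined on $(\Phi(\gamma),\frac14)$ and governs the probability that a bulk score rises to $t$. Likewise, $J$ is defined on $(0,v)$ and governs the probability that a boundary score falls to $t$.

For $\delta\in(0,1)$ and $L=\log(2N/\delta)$, write $[x^-,x^+]=\{y\in[0,1]:K\kl(y\|x)\le L\}$. Let $p^\circ$ be the least $x\in[0,p^-]$ with $K\kl(p^-\|x)\le L$, and put $w=\psi(p^\circ)$.

\begin{theorem}[Sharp separation]\label{thm:main}
Under Assumptions~\ref{a:1}--\ref{a:3}, for either score, (i) and (ii) hold together with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
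\item \textbf{Ceiling and floor.} $s_i\le\Phi(\gamma^+)$ on $\Dbulk$, and $s_j\ge\psi(p^-)$ on $\Dbdry$.
\item \textbf{Separation.} If $v>\Phi(\gamma)$ and $K>L/C$, the score separates. If also $|\Dbdry|\ge\alpha N$, then $S_\alpha\cap\Dbulk=\emptyset$ and
\begin{equation}\label{eq:cis}
\cis\le\frac{\atrim\varepsilon}{\alpha}\min\Bigl(1,\frac{\vtail}{w}\Bigr).
\end{equation}
\end{enumerate}
Moreover, if $|\Dbdry|\ge\alpha N$ and $\Phi(\gamma)<t<v$, then (iii) and (iv) hold for every $K$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt,start=3]
\item \textbf{A larger boundary.}
\[
\Prob(S_\alpha\cap\Dbulk\ne\emptyset)\le|\Dbulk|\,e^{-KI(t)}+\frac{2|\Dbdry|}{|\Dbdry|-\alpha N+1}\,e^{-KJ(t)}.
\]
\item \textbf{A bound free of $N$.}
\begin{equation}\label{eq:Ecis}
\E\,\cis\le\frac{\atrim\varepsilon}{\alpha}\min\Bigl(1,\frac{\vtail}{t}\Bigr)+\frac{\varepsilon}{\alpha}\,e^{-KI(t)}+2e^{-KJ(t)}.
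\end{equation}
\end{enumerate}
For TRV, the minima in \eqref{eq:cis} and \eqref{eq:Ecis} are replaced by $1$.
\end{theorem}

The proof applies Proposition~\ref{prop:ceiling} to the bulk and Theorem~\ref{thm:cx} to the boundary and the tail (Appendix~\ref{app:main}). It allows arbitrary dependence between examples. If $|\Dbdry|=\beta N$ for a fixed $\beta>\alpha$ and $v<\frac14$, part (iii) with $t$ close to $v$ shows that $c\log N$ proxies exclude the bulk with probability tending to one, for any $c>1/I(v)$. By (iv), a number of proxies independent of $N$ suffices if a small fraction of bulk examples is tolerated.

Besides \eqref{eq:old}, the theorem of \citet{hss2026} gives for DR-IS the ceiling $(1-\frac1K)(\frac{\tau^2}4+\gamma)+r_K$, the floor $(1-\frac1K)v-r_K$, and the bound \eqref{eq:cis} with $\frac{\tau^2}4+\gamma$ in place of $w$. For TRV it gives the ceiling $\tau+\gamma+r_K$, the floor $v-r_K$ and the condition $v-\tau-\gamma>2r_K$.

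\begin{proposition}[Closed forms and comparison]\label{prop:compare}
For either score:
\begin{enumerate}[label=(\alph*),nosep,leftmargin=*]
\item \textbf{Exponent.} If $v>\Phi(\gamma)$, then $C\ge\max\bigl\{(v-\Phi(\gamma))^2,\ \frac14(\sqrt v-\sqrt{\Phi(\gamma)})^2\bigr\}$.
\item \textbf{Radii.} $\Phi(\gamma^+)\le\Phi(\gamma)+r_K/\sqrt2$, $\ \psi(p^-)\ge v-r_K/\sqrt2$, and $w\ge v-\sqrt2\,r_K$.
\item \textbf{Domination.} Theorem~\ref{thm:main}(i)--(ii) implies each of the earlier guarantees just listed.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:compare}. When $\Phi(\gamma)\le v/2$, part (a) shows that $O(L/v)$ proxies suffice, whereas \eqref{eq:old} needs at least $2L/v^2$. By (b), the denominator $w$ in \eqref{eq:cis} tends to $v$ as $K/L\to\infty$.

\subsection{Matching lower bounds}

Ranks form a permutation, so only a limited share of the examples can be pinned or highly variable. We fix parameters that leave room for both groups:
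\begin{equation}\label{eq:room}
0<\varepsilon<\tau<\tfrac12,\quad 0<\gamma<\tfrac12,\quad 0<\alpha\le\beta<1-\varepsilon,\quad 0<2\sqrt v<d:=1-\varepsilon-\tfrac\beta2 .
\end{equation}
Every $\tau,\gamma\in(0,\frac12)$ and $v\in(0,\frac14)$ is covered once $\varepsilon$ and $\beta$ are small enough. We take $\alpha,\beta,\varepsilon,\atrim$ rational and let $N\to\infty$ through values that make all group sizes even integers. An \emph{instance} is a partition of the data and a law on rankings that satisfy Assumptions~\ref{a:1}--\ref{a:3} with $|\Dbdry|=\beta N$. The tail is empty except in part (iv) below.

\begin{theorem}[Optimality for the two scores]\label{thm:lower}
Assume \eqref{eq:room}. In each case there are instances on which the conclusion holds with probability tending to one.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item \textbf{Threshold.} If $v<\Phi(\gamma)$ and $K\to\infty$ at any speed, the score does not separate. For DR-IS, $S_\alpha$ meets $\Dbulk$.
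\item \textbf{Ensemble size.} If $v>\Phi(\gamma)$ and $K\le c\log N$ with $c<1/C$, the score does not separate. For DR-IS with $\beta=\alpha$, $S_\alpha$ meets $\Dbulk$.
\item \textbf{A larger boundary.} For DR-IS, if $v>V(\gamma)$ and $K\le c\log N$ with $c<1/I(v)$, then $S_\alpha$ meets $\Dbulk$ even when $\beta>\alpha$.
\item \textbf{Tail.} For DR-IS, if $K\to\infty$ and $\eta>0$ is fixed, then $\cis\ge\min\bigl\{1,\frac{\atrim\varepsilon}{\alpha}\min(1,\vtail/v)\bigr\}-\eta$.
\end{enumerate}
\end{theorem}

At fixed $\delta$, the worst-case ensemble size for separation is therefore $(1+o(1))\log N/C$. The same size is needed to keep the bulk out of the DR-IS subset when $\beta=\alpha$, and it drops to $(1+o(1))\log N/I(v)$ when $\beta>\alpha$.

We next allow any \emph{rule}, meaning a possibly randomized map from the $K$ rankings to an ordering of the examples. A rule may use all the parameters. For $v>V(\gamma)$, let $g_v=V^{-1}(v)$, and define $g^*\in(\gamma,g_v)$ and $C^*$ by
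\[
C^*=\kl(g^*\|\gamma)=\kl(g^*\|g_v).
\]

\begin{theorem}[Optimality among all rules]\label{thm:minimax}
Assume \eqref{eq:room} and $v>V(\gamma)$. Ordering the examples by their numbers of escapes separates with probability at least $1-Ne^{-KC^*}$. If $K\le c\log N$ with $c<1/C^*$, then for every rule there are instances on which its probability of separating tends to zero. If $g^*\ge\tau/2$, and in particular if $\gamma\ge\tau/2$, then DR-IS has $C=C^*$.
\end{theorem}

In this last range DR-IS attains the minimax constant although it uses none of $\tau$, $\gamma$ and $v$. Both theorems are proved in Appendix~\ref{app:lower}.

\section{Numerical Comparison}

\paragraph{Setup.} Table~\ref{tab:K} evaluates the sufficient ensemble sizes for DR-IS. As a stronger baseline than \eqref{eq:old}, we combine our ceiling $u=V(\gamma)$ with the two variance tail bounds in the proof of \citet[Theorem~10]{maurer2009}. This gives the condition
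\[
(K-1)\max_{u<t<v}\min\Bigl\{\frac{(t-u)^2}{t+u},\frac{(v-t)^2}{2v}\Bigr\}>L.
\]
When $u=0$ the bulk scores vanish, and we use the better condition $(K-1)v/2>L$.

\begin{table}[h]
\centering
\caption{Sufficient $K$ at $N=5\cdot10^4$ and $\delta=0.05$. Entries in scientific notation are rounded. The first two rows are the idealized cases of \citet{hss2026}; as in their evaluation, the factor $1-\frac1K$ in \eqref{eq:old} is dropped.}
\label{tab:K}
\smallskip
\begin{tabular}{ccc ccc}
\toprule
$\tau$&$\gamma$&$v$&Condition \eqref{eq:old}&Maurer--Pontil with $V$&Theorem~\ref{thm:main}\\
\midrule
$0$&$0$&$0.25$&$465$&$118$&$21$\\
$0$&$0$&$0.0145$&$1.4\cdot10^5$&$2.0\cdot10^3$&$979$\\
$0.1$&$0.01$&$0.04$&$3.8\cdot10^4$&$3.9\cdot10^3$&$2.7\cdot10^3$\\
$0.25$&$0.2$&$0.2$&never satisfied&$1.3\cdot10^4$&$3.6\cdot10^3$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Three proxies.} \citet{hss2026} observe that $K=3$ works well in practice. The assumptions alone cannot explain this for DR-IS. Appendix~\ref{app:lower} gives an instance with $\alpha=\varepsilon=\tau=\frac14$, $\gamma=0$ and $v=0.0145$ on which three proxies select an entirely corrupted subset with probability above $0.88$.

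\section{Discussion}

\paragraph{Limitations.} Theorem~\ref{thm:cx} requires identically distributed observations. It covers architectures drawn at random, but not a fixed list of different ones. The lower bounds determine the leading term in $\log N$, and their instances are laws on rankings that need not arise from trained networks. For TRV and for general rules they concern separation only, since $S_\alpha$ could also be filled with clean examples outside the boundary. Finally, the values reported by \citet{hss2026}, $\gamma\approx0.2$--$0.3$ and $v\approx0.01$, lie below the threshold. By Theorem~\ref{thm:lower}(i), a separation guarantee at those values needs further assumptions.

\paragraph{Conclusion.} Rank-variance scores separate the corrupted bulk from the clean boundary once $v$ exceeds $\Phi(\gamma)$ and $K$ exceeds $\log(2N/\delta)/C$, and neither the threshold nor the constant can be improved. The comparison with Bernoulli samples behind this result makes no use of ranks, and applies to the sample variance of any bounded i.i.d.\ data.

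\appendix

\section{Proofs of the Extremal Results}

We use Theorem~1 of \citet{hoeffding1963} in the following form. If $\overline Y$ is the average of $K$ i.i.d.\ variables in $[0,1]$ with mean $\mu$, then $e^{-K\kl(q\|\mu)}$ bounds $\Prob(\overline Y\ge q)$ for $q\ge\mu$, and bounds $\Prob(\overline Y\le q)$ for $q\le\mu$. For Bernoulli variables, this is the value of the optimized exponential Markov bound.

\subsection{Proof of Theorem~\ref{thm:cx}}\label{app:cx}

Steps 1--3 construct the coupling, and Steps 4--5 derive the tail bounds. Write $\bar p=1-p$ and $X=(X_1,\dots,X_K)$.

\begin{proof}
\textbf{Step 1: non-negative unbiased estimators.} For $x\in[0,1]$ let
\[
\Pi(x)=\begin{pmatrix}x&1\\x(1-x)&1-x\end{pmatrix}.
\]
With $\mu=\E X_1$, the matrix $\E\Pi(X_1)$ has trace $1$ and determinant
\[
\mu(1-\mu)-\E[X_1(1-X_1)]=\Var X_1=p\bar p.
\]
Its eigenvalues are therefore $p$ and $\bar p$. By independence, for $n\ge1$,
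\[
\E\tr\bigl(\Pi(X_1)\cdots\Pi(X_n)\bigr)=\tr\bigl((\E\Pi(X_1))^n\bigr)=p^n+\bar p^{\,n}.
\]
For integers $0\le m\le K/2$, define on $[0,1]^K$
\[
H_m(x)=\binom Km\prod_{l=1}^m\frac{(x_{2l-1}-x_{2l})^2}{2}\cdot\tr\bigl(\Pi(x_{2m+1})\cdots\Pi(x_K)\bigr),
\]
where the trace factor is omitted if $m=K/2$. All entries of $\Pi$ are non-negative, so $H_m\ge0$. The factors use disjoint coordinates, and $\frac12\E(X_1-X_2)^2=p\bar p$. Hence for $m<K/2$,
\[
\E H_m(X)=\binom Km(p\bar p)^m\bigl(p^{K-2m}+\bar p^{\,K-2m}\bigr)=\Prob(M=K-m)+\Prob(M=m).
\]
For $m=K/2$ we get $\E H_m(X)=\Prob(M=m)$. Let $\kappa_m$ be the average of $H_m$ over all permutations of its arguments. Then $\kappa_m$ is symmetric and non-negative, and for every law of $X_1$,
\begin{equation}\label{eq:unbiased}
\E\kappa_m(X)=\Prob\bigl(\min(M,K-M)=m\bigr).
\end{equation}

\smallskip\noindent\textbf{Step 2: uniqueness} \citep{halmos1946}. Suppose that a symmetric function $H$ on $[0,1]^K$ has $\E H(X)=0$ for every finitely supported law of $X_1$. We claim that $H\equiv0$. Fix $x\in[0,1]^K$ and use the law $\sum_la_l\delta_{x_l}$. The homogeneous polynomial
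\[
\sum_{l_1,\dots,l_K}a_{l_1}\cdots a_{l_K}H(x_{l_1},\dots,x_{l_K})
\]
vanishes on the simplex. It therefore vanishes on the positive orthant, and so identically. Its coefficient of $a_1\cdots a_K$ is $K!\,H(x)$, which proves the claim.

\smallskip\noindent\textbf{Step 3: the kernel.} By \eqref{eq:unbiased}, for every law of $X_1$ we have $\E\sum_m\kappa_m(X)=1$ and
\[
\E\sum_mm(K-m)\kappa_m(X)=\E[M(K-M)]=K(K-1)p\bar p=K^2\,\E\sv.
\]
Step 2 turns both equalities into pointwise identities on $[0,1]^K$:
\[
\sum_m\kappa_m(x)=1,\qquad\sum_mm(K-m)\kappa_m(x)=K^2\sv(x).
\]
Given $X$, let $U=m$ with probability $\kappa_m(X)$. Together with \eqref{eq:unbiased}, this proves (i). Since $U(K-U)$ has the law of $M(K-M)$, the conditional Jensen inequality gives (ii).

\smallskip\noindent\textbf{Step 4: exponents.} Let $\widehat p=\psi^{-1}(\sv)$. The function $\psi^{-1}$ is convex, so $t\mapsto e^{\lambda K\psi^{-1}(t)}$ is convex for $\lambda\ge0$. By (ii),
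\[
\E e^{\lambda K\widehat p}\le\E e^{\lambda\min(M,K-M)}\le\E e^{\lambda M}.
\]
Markov's inequality, optimized over $\lambda$, gives the upper-tail bound in (iii).

For the lower tail put $R=K(\frac12-\widehat p)=K\sqrt{\frac14-\sv}$ and $Z=\frac K2-M$. Let $f:\mathbb R\to[0,\infty)$ be non-decreasing and twice continuously differentiable, with $f''$ convex, and set $F(r)=f(r)+f(-r)$. Then $F'(0)=0$, and $F''$ is even and convex, hence non-decreasing on $[0,\infty)$. It follows that
\[
\frac{d}{dy}F(\sqrt y)=\frac12\int_0^1F''(u\sqrt y)\,du
\]
is non-decreasing in $y$. Thus $t\mapsto F\bigl(K\sqrt{\frac14-t}\bigr)$ is convex, and (ii) gives
\begin{equation}\label{eq:two}
\E f(R)\le\E F(R)\le\E F(|Z|)=\E f(Z)+\E f(-Z)\le2\,\E f(Z).
\end{equation}
The last step holds because $M$ is stochastically smaller than $K-M$ when $p\le\frac12$. Taking $f(z)=e^{\lambda z}$ with $\lambda\ge0$ yields $\Prob(\widehat p\le q)\le2e^{\lambda Kq}\,\E e^{-\lambda M}$. Optimizing over $\lambda$ completes (iii).

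\smallskip\noindent\textbf{Step 5: binomial tails.} The case $p=0$ is trivial, so let $p>0$. Put $z_0=\frac K2-k$ and $G(z)=\Prob(Z\ge z)$, so that $G(z_0)=\Prob(M\le k)$. Binomial tails are log-concave along the lattice. Hence, with $\lambda=\log\bigl(G(z_0-1)/G(z_0)\bigr)\in(0,\infty)$,
\[
G(z)\le G(z_0)e^{-\lambda(z-z_0)}\qquad\text{for } z\in z_0+\mathbb Z.
\]
This extends to all real $z$, because rounding $z$ up to the lattice leaves $G(z)$ unchanged. Take $f(z)=(z-b)_+^3$ with $b=z_0-3/\lambda$. Then
\[
\E f(Z)=\int_b^\infty3(z-b)^2G(z)\,dz\le\frac{6e^3}{\lambda^3}G(z_0),\qquad f(z_0)=\frac{27}{\lambda^3}.
\]
By \eqref{eq:two} and Markov's inequality, $\Prob(R\ge z_0)\le\frac{4e^3}{9}G(z_0)\le9G(z_0)$, which is the upper bound in (iv). For a Bernoulli$(p)$ sample with sum $M$, the event $M\le k$ implies $\sv\le\psi(k/K)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ceiling}}\label{app:ceiling}

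\begin{proof}
Let $X\sim P$ and $Y=1-X$, so that $\Prob(Y>\tau)\le g$.

\emph{DR-IS.} For $g\ge\frac12$ the bound is $\Var Y\le\frac14$. Otherwise let $c=\max(g,\tau/2)<\frac12$. We have $|Y-c|\le c$ when $Y\le\tau$, and $|Y-c|\le1-c$ always. Therefore
\[
\Var Y\le\E(Y-c)^2\le c^2+g\bigl((1-c)^2-c^2\bigr)=c^2+g(1-2c)=V(g).
\]
For equality, give $Y$ mass $g$ at $1$, mass $\frac12-\frac g\tau$ at $\tau$ if $g<\tau/2$, and the remaining mass at $0$. Then $\E Y=c$ and both inequalities are equalities.

\emph{TRV.} Here $s(P)=\E Y(1-\E Y)\le\psi(\E Y)$ and $\E Y\le\tau+(1-\tau)g$. If $B(g)<\frac14$, equality holds when $Y$ has mass $g$ at $1$ and mass $1-g$ at $\tau$.
\end{proof}

\section{Separation Guarantees}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Step 1 bounds the deviations of a single score. Steps 2--3 combine these bounds by a union bound, and Steps 4--5 combine them by counting.

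\begin{proof}
\textbf{Step 1: one example.} Let $i\in\Dbulk$ escape under $E_i$ of the proxies. Proposition~\ref{prop:ceiling}(a), applied to its empirical rank law, gives $s_i\le\Phi(E_i/K)$. Since $E_i$ is binomial with success probability at most $\gamma$,
\begin{equation}\label{eq:bulk}
\Prob(E_i/K\ge g)\le e^{-K\kl(g\|\gamma)}\qquad(\gamma\le g\le1).
\end{equation}
For $j\in\Dbdry$ we have
\begin{equation}\label{eq:bdry}
\Prob\bigl(s_j\le\psi(q)\bigr)\le2e^{-K\kl(q\|p)}\qquad(0\le q\le p).
\end{equation}
For DR-IS this is Theorem~\ref{thm:cx}(iii), because $\psi^{-1}(\Var\rho_j(h))\ge p$ and $\kl(q\|\cdot)$ increases on $[q,1]$. For TRV the event says that $\overline\rho_j\le q$ or $1-\overline\rho_j\le q$. Both averages have mean at least $p$, so Hoeffding's bound applies to each. In particular, for $\Phi(\gamma)<t<v$,
\begin{equation}\label{eq:rates}
\Prob(s_i\ge t)\le e^{-KI(t)}\quad(i\in\Dbulk),\qquad\Prob(s_j\le t)\le2e^{-KJ(t)}\quad(j\in\Dbdry).
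\end{equation}

\smallskip\noindent\textbf{Step 2: the good event.} Letting $g\downarrow\gamma^+$ in \eqref{eq:bulk} shows that a bulk example has $s_i>\Phi(\gamma^+)$ with probability at most $e^{-L}$. Letting $q\uparrow p^-$ in \eqref{eq:bdry} shows that a boundary example has $s_j<\psi(p^-)$ with probability at most $2e^{-L}$. These events are empty if $\gamma^+=1$ or $p^-=0$, respectively.

For DR-IS, consider also a tail example whose rank variance is $\psi(p_i)$ with $p_i<p^\circ$. By Theorem~\ref{thm:cx}(iii) and the definition of $p^\circ$,
\[
\Prob\bigl(s_i\ge\psi(p^-)\bigr)\le e^{-K\kl(p^-\|p_i)}\le e^{-L}.
\]
Each example thus contributes at most one bad event, of probability at most $2e^{-L}=\delta/N$. With probability at least $1-\delta$ none occurs, and then (i) holds.

\smallskip\noindent\textbf{Step 3: separation and contamination.} If $K>L/C$, some $t\in(\Phi(\gamma),v)$ has $KI(t)>L$ and $KJ(t)>L$. Then $\gamma^+<\Phi^{-1}(t)$ and $\psi^{-1}(t)<p^-$, so
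\[
\Phi(\gamma^+)<t<\psi(p^-).
\]
On the good event the score therefore separates. If $|\Dbdry|\ge\alpha N$, every member of $S_\alpha$ scores at least $\psi(p^-)$. This excludes the bulk, so $\cis\le\atrim\varepsilon/\alpha$. For DR-IS it also excludes every tail example with variance below $w$, and $w>0$ because $p^->0$. At most $|\Dtail|\vtail/w$ tail examples have variance $w$ or more. This proves (ii).

\smallskip\noindent\textbf{Step 4: a larger boundary.} If $S_\alpha$ meets $\Dbulk$, then either some bulk score is at least $t$, or fewer than $\alpha N$ boundary scores exceed $t$. In the second case at least $|\Dbdry|-\alpha N+1$ boundary scores are at most $t$. Apply \eqref{eq:rates} with a union bound in the first case and Markov's inequality in the second. This proves (iii).

\smallskip\noindent\textbf{Step 5: expected contamination.} Fix $A\subseteq\Dbdry$ with $|A|=\alpha N$. We claim that
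\[
|S_\alpha\cap\Dcorr|\le\#\{i\in\Dcorr:s_i\ge t\}+\#\{j\in A:s_j<t\}.
\]
If all members of $S_\alpha$ score at least $t$, the first count suffices. Otherwise all examples outside $S_\alpha$ score below $t$, and the second count suffices because
\[
|S_\alpha\cap\Dcorr|\le|S_\alpha\setminus A|=|A\setminus S_\alpha|.
\]
Take expectations, and use \eqref{eq:rates} on $\Dbulk$ and on $A$. The tail contributes at most $|\Dtail|$. For DR-IS it also contributes at most $|\Dtail|\vtail/t$, by Markov's inequality and $\E\sv_i\le\Var\rho_i(h)$. Dividing by $\alpha N$ gives (iv).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

\begin{proof}
We first show that for $F\in\{\psi,V,B\}$ and $x,y\in[0,1]$,
\begin{equation}\label{eq:lip}
|F(x)-F(y)|\le\tfrac12\sqrt{\kl(x\|y)},\qquad\bigl|\sqrt{F(x)}-\sqrt{F(y)}\bigr|\le\sqrt{\kl(x\|y)}.
\end{equation}
Write $x=\sin^2a$ and $y=\sin^2b$ with $a,b\in[0,\frac\pi2]$. By Jensen's inequality,
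\[
\kl(x\|y)\ge-2\log\bigl(\sqrt{xy}+\sqrt{(1-x)(1-y)}\bigr)=-2\log\cos(a-b)\ge(a-b)^2.
\]
The function $\sqrt{\psi(\sin^2a)}=\frac12\sin(2\min(a,\frac\pi4))$ is $1$-Lipschitz in $a$, and its square is $\frac12$-Lipschitz. This proves \eqref{eq:lip} for $\psi$. Each $F\in\{V,B\}$ satisfies $F\ge\psi$ and $0\le F'\le\psi'$, and hence $0\le(\sqrt F)'\le(\sqrt\psi)'$ on $(0,1)$. So \eqref{eq:lip} holds for these functions too.

\emph{(a)} By \eqref{eq:lip}, $I(t)\ge4(t-\Phi(\gamma))^2$ and $J(t)\ge4(v-t)^2$. Taking $t$ midway between $\Phi(\gamma)$ and $v$ gives the first bound. The second follows in the same way, with $\sqrt t$ midway between $\sqrt{\Phi(\gamma)}$ and $\sqrt v$.

\emph{(b)} Apply \eqref{eq:lip} to the pairs $(\gamma^+,\gamma)$, $(p^-,p)$ and $(p^-,p^\circ)$, and note that $\frac12\sqrt{L/K}=r_K/\sqrt2$.

\emph{(c)} We have $V(\gamma)\le\frac{\tau^2}4+\gamma$ and $B(\gamma)\le\tau+\gamma$. The two floors and the TRV ceiling follow at once from (b). The earlier DR-IS ceiling is trivial if $r_K\ge\frac14$. Otherwise
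\[
\frac{V(\gamma)}K\le\frac1{4K}=\frac{r_K^2}{2L}\le\frac{r_K}{8\log2}<\Bigl(1-\frac1{\sqrt2}\Bigr)r_K,
\]
so (b) gives $V(\gamma^+)\le(1-\frac1K)V(\gamma)+r_K$. For either score, the earlier separation condition implies $v-\Phi(\gamma)>2r_K$. Then (a) gives $C>2L/K$, so Theorem~\ref{thm:main}(ii) applies. Finally, \eqref{eq:old} and (b) give $w\ge v-\sqrt2\,r_K>\frac{\tau^2}4+\gamma$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{The instances}

We specify losses in $[0,1]$ and rank them, breaking ties by index. A vanishing fraction of the examples gets independent losses, and the others keep the ranks close to the losses.

\paragraph{The frame.} Assign the losses $\frac1N,\dots,1$ as follows. The bulk occupies the top $\varepsilon N$ values. The boundary is split into $\beta N/2$ pairs, and pair $l$ occupies $\frac lN$ and $\frac lN+d$. These values are all distinct by \eqref{eq:room}. The other clean examples take the remaining values. Each proxy tosses one coin with heads probability $\theta$, and on heads all pairs swap their two losses. Nothing else moves.

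Every boundary loss then has variance $v'=d^2\theta(1-\theta)$, and we may choose any $v'\in(v,d^2/4)$. All boundary losses have the same sample variance, which tends to $v'$ in probability as $K\to\infty$.

\paragraph{Free examples.} Let $n=\lfloor N/\log N\rfloor$. We \emph{free} at most $n$ bulk examples and at most $n$ boundary examples. This means replacing their losses by draws from fixed finitely supported laws, independently across examples and proxies. At most $2n$ grid values are replaced, so each normalized rank is within $2n/N=o(1)$ of the corresponding loss. Scores and variances computed from ranks thus differ from those computed from losses by $o(1)$, uniformly over examples, outcomes and $K$.

Since $\varepsilon<\tau$ and $v'>v$, the result is an instance for large $N$ provided that two conditions hold. The free bulk law must give mass at least $1-\gamma$ to $(1-\tau,1]$, and the free boundary law must have variance greater than $v$. To meet the first condition, we write $\widetilde\nu_g$ for the law $\nu_g$ of Proposition~\ref{prop:ceiling}(b) with any atom at $1-\tau$ moved slightly upward. A small enough move makes $s(g\delta_0+(1-g)\widetilde\nu_g)$ as close to $\Phi(g)$ as desired.

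\paragraph{Rare empirical laws occur.} Suppose that $n$ free examples have a law $P$ with $m$ atoms, that $K\to\infty$ with $K\le c\log N$, and that a law $Q$ satisfies $c\KL(Q\|P)<1$. Choose empirical laws $Q_K\to Q$ of $K$ points in the support of $P$. By \citet[Theorem~11.1.4]{cover2006}, a given example has empirical loss law $Q_K$ with probability at least
\begin{equation}\label{eq:types}
(K+1)^{-m}e^{-K\KL(Q_K\|P)}\ge N^{-c\KL(Q\|P)-o(1)}.
\end{equation}
The number of such examples is binomial with mean tending to infinity, so it tends to infinity in probability. Each of them has score $s(Q)+o(1)$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
All statements about realized scores hold with probability tending to one. In (ii) and (iii) the instances will not depend on $K$. By passing to subsequences, it suffices there to treat $K\to\infty$ and constant $K$. We deal with constant $K$ after (iii).

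\emph{(i)} Since $\Phi(0)<\frac14$, we can choose $g\le\gamma$ with $v<\Phi(g)<\frac14$. Take $v'<\Phi(g)$. Free one bulk example with law $P=g\delta_0+(1-g)\widetilde\nu_g$, where $s(P)>v'$. Free one boundary example with a Bernoulli law of variance $v'$. By the law of large numbers their scores tend to $s(P)$ and $v'$, so separation fails. For DR-IS the largest clean score tends to $v'$, so the top-scoring example is in the bulk.

\emph{(ii)} On $(\Phi(\gamma),v)$, the function $I$ increases continuously from $0$ and $J$ decreases continuously to $0$. They cross at a point $t^*$, where both equal $C$. As $cC<1$, this interval contains $t_1<t^*<t_2$ with $cJ(t_1)<1$ and $cI(t_2)<1$. Put $g=\Phi^{-1}(t_2)$ and
\begin{equation}\label{eq:PQ}
P=\gamma\delta_0+(1-\gamma)\widetilde\nu_g,\qquad Q=g\delta_0+(1-g)\widetilde\nu_g.
\end{equation}
Then $\KL(Q\|P)=\kl(g\|\gamma)=I(t_2)$, and we may arrange that $s(Q)>t^*$. Free $n$ bulk examples with law $P$. By \eqref{eq:types}, one of them scores above $t^*$.

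Put $q=\psi^{-1}(t_1)$, and choose $p'\in(p,\frac12)$ so close to $p$ that $c\kl(q\|p')<1$. Free $n$ boundary examples with law Bernoulli$(p')$. By \eqref{eq:types} with target law Bernoulli$(q)$, one of them scores $t_1+o(1)<t^*$. Hence separation fails.

For DR-IS, the clean examples outside the boundary score $o(1)$. If $\beta=\alpha$, at most $\alpha N-1$ clean examples score above $t^*$, while some bulk example does. So $S_\alpha$ cannot be entirely clean.

\emph{(iii)} Choose $t_2\in(v,\frac14)$ with $cI(t_2)<1$, and take $v'<t_2$. Use \eqref{eq:PQ} with $g=V^{-1}(t_2)$ and $s(Q)>v'$. Free $n$ bulk examples with law $P$, and no boundary examples. The largest clean score tends to $v'$, and by \eqref{eq:types} some bulk example scores $s(Q)+o(1)$. The top-scoring example is therefore in the bulk.

\emph{Constant $K$.} Now every loss sequence of positive probability occurs among the free examples. In (ii), some boundary example has constant loss and scores $o(1)$. Some bulk example has exactly one zero loss, and its score is bounded away from $0$. Both conclusions follow as before. In (iii), $P$ has atoms at $0$ and $1$, so some bulk example scores $\lfloor K^2/4\rfloor/K^2+o(1)$. Every clean score is at most $d^2\lfloor K^2/4\rfloor/K^2+o(1)$, and $d<1$.

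\emph{(iv)} Use a frame without free examples in which the bulk occupies the top $(1-\atrim)\varepsilon N$ values. Pair the boundary examples among themselves and the tail examples among themselves. Place pair $l$ at $\frac lN$ and $\frac lN+d'$, where $d'=d+\atrim\varepsilon/2$. One coin swaps all boundary pairs and gives them variance $v$. A second coin swaps
\[
\Bigl\lfloor\tfrac12\atrim\varepsilon N\min(1,\vtail/v')\Bigr\rfloor
\]
of the tail pairs and gives them variance $v'>v$. The other tail pairs never move, so the average tail variance is at most $\vtail$. As $K\to\infty$, the moving tail examples outscore all other examples. Taking $v'$ close to $v$ proves the claim.
\end{proof}

\paragraph{Remark (three proxies).} Take the frame with $N=5\cdot10^4$, $\alpha=\beta=\varepsilon=\tau=\frac14$ and $\theta=0.039$, without free examples. Then $d=\frac58$ and $d^2\theta(1-\theta)>0.0145$. In addition, let each proxy apply an independent uniform cyclic shift to the bulk losses. The assumptions hold with $\gamma=0$ and $v=0.0145$. For $K=3$, with probability $0.961^3(1-12500^{-2})>0.88$, no coin shows heads and the three shifts are not all equal. Every clean DR-IS score is then zero and every corrupted one is positive, so $\cis=1$.

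\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
\emph{Upper bound.} By Proposition~\ref{prop:ceiling}(a), every boundary example escapes with probability at least $g_v$. By Hoeffding's bound, its escape frequency is at most $g^*$ with probability at most $e^{-KC^*}$. The same bound holds for the event that a bulk example has escape frequency at least $g^*$. A union bound proves the first claim.

\emph{Lower bound.} Choose $g\in(g_v,\frac12)$ so close to $g_v$ that $c\kl(g^*\|g)<1$. Free $n$ bulk examples and $n$ boundary examples, with respective laws
\[
P_0=\gamma\delta_0+(1-\gamma)\widetilde\nu_g,\qquad P_1=g\delta_0+(1-g)\widetilde\nu_g.
\]
Since $V(g)>v$, we may arrange that $P_1$ has variance greater than $v$. Keep the $2n$ free indices fixed, and choose uniformly at random which $n$ of them are bulk examples. Every choice is an instance. We let the rule see all losses, since these determine the ranks.

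Let $T$ be the set of free examples with exactly $\lfloor Kg^*\rfloor$ zero losses, and suppose it contains $a$ bulk examples and $b$ boundary examples. Both $c\kl(g^*\|\gamma)$ and $c\kl(g^*\|g)$ are below $1$. If $K\to\infty$, then \eqref{eq:types}, applied to the indicators of zero loss, shows that $a,b\to\infty$ in probability. The same is immediate for constant $K$, and hence holds in general by passing to subsequences.

The likelihood ratio of $P_1^{\otimes K}$ to $P_0^{\otimes K}$ depends only on the number of zeros. Given all losses and the roles of the examples outside $T$, the $\binom{a+b}a$ assignments of roles within $T$ are therefore equally likely. Any one ordering separates for at most one of these assignments. The success probability, averaged over the instances, is thus at most $\E\bigl[\binom{a+b}{a}^{-1}\bigr]$, which tends to zero. Some instance does no better than this average.

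\emph{DR-IS.} If $g^*\ge\tau/2$, then $V=\psi$ on $[g^*,\frac12]$, so $g_v=p$. At $t=\psi(g^*)$ we get $I(t)=J(t)=C^*$. Since $I$ increases and $J$ decreases, $C=C^*$.
\end{proof}

\end{document}
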